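# Online power-aware replica placement in tree networks: optimal deterministic competitive ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study power-aware replica placement in tree networks when requests vary over time and are not known in advance. Servers are identical, and a client may split its requests among its ancestors. Switching a server on has a fixed cost, while changing speeds and reassigning requests are free. We give online algorithms whose competitive ratios do not depend on the tree, and we prove that the deterministic ratios are optimal in the worst case over platforms. With discrete speeds, and online servers that are $1+\varepsilon$ times faster than offline servers, the optimal deterministic ratio is exactly $3+2/\varepsilon$. Without extra speed, no constant ratio exists. With unbounded continuous speeds and dynamic power $s^\alpha$, $\alpha>1$, no extra speed is needed, and the optimal deterministic ratio is the root $\rho>2$ of $(\rho-2)^\alpha=\rho^{\alpha-1}$. This is $4$ for quadratic power and $4.8751\ldots$ for cubic power. For discrete speeds with extra speed, we also determine the optimal randomized ratio up to an additive $1$, and exactly when there is a single speed.

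*Keywords:* replica placement; tree network; online algorithm; competitive ratio; speed scaling; right-sizing.

## 1. Introduction

We consider the placement of replicas in a distribution tree. Clients are located at the leaves, and an internal node that holds a replica, called a server, can process requests from its subtree. Under the *Multiple* policy [2], the requests of a client can be divided among several of its ancestors. Aupy, Benoit, Journault and Robert [1] asked how to choose the servers and their speeds so as to minimize power. For one known vector of requests, they proved the problem NP-complete with discrete speeds and proposed heuristics.

In a running system, demand rises, falls and moves across the tree, and power is saved by following it. Starting a server has a cost, so recomputing an optimal placement at every step can be arbitrarily wasteful. So can keeping a placement until it fails. The operator must decide when and where to switch servers without knowing the future. We compare the resulting cost with that of the best schedule in hindsight.

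This question is well understood for one pool of interchangeable servers [4, 5]. In a tree, different nodes reach different clients. General online methods for such restrictions give ratios that grow with the size of the system.

Our main result is that the tree can be removed from the ratio altogether. One algorithm works for every size, depth and degree, and no deterministic algorithm has a better worst-case guarantee, even on stars. Table 1 gives the ratios. They assume identical servers, a fixed activation cost, and no cost for changing speeds or reassigning requests. The first row covers the model of [1], and the second covers the classical objective of counting servers. In both rows the online servers are slightly faster than the offline ones, which we show to be necessary.

| Power model | Speed factor | Deterministic | Randomized |
|---|---|---|---|
| Discrete speeds | $1+\varepsilon$ | $3+2/\varepsilon$ | between $\gamma(1+1/\varepsilon)$ and $1+\gamma(1+1/\varepsilon)$ |
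| One speed | $1+\varepsilon$ | $2+2/\varepsilon$ | $\gamma(1+1/\varepsilon)$ |
| Unbounded continuous speeds, power $s^3$ | $1$ | $4.8751\ldots$ | at most $4.18$ |

Table 1: Optimal competitive ratios, in the worst case over platforms. Here $\gamma=e/(e-1)$.

The algorithm turns the tree problem into one independent power-down problem per node. At each step it grows a set of servers from the root, guided by prices on the requests. The main difficulty comes from discrete speeds, which make power a discontinuous, nonconvex function of the load. We handle it with a cost-sharing lemma that requires only that power be nondecreasing.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the lower bounds. Section 5 presents the algorithm and its analysis, and Section 6 lists the remaining questions.

## 2. Related work

For fixed requests and identical servers, the number of replicas can be minimized in polynomial time under the *Multiple* policy [2]. Power is studied in [1], whose load-balancing algorithm we use for continuous speeds. Benoit, Renaud-Goud and Robert [3] optimize a single update of an existing placement when the new requests are known. These works give no guarantee over a sequence of updates. Online file allocation has constant ratios on trees [9], but it charges for communication and has no server capacities or load-dependent power.

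The closest online results concern the right-sizing of one data center. Lin et al. [4] gave a $3$-competitive algorithm with a fractional number of servers. For integral numbers and convex costs, Albers and Quedenfeld [5] obtained the optimal ratios $3$ (deterministic) and $2$ (randomized). With $d$ server types they obtain $2d+1$, against a deterministic lower bound of $2d$ [6]. Lu, Chen and Andrew [7] decompose a single pool into ski-rental problems, one per server, and our algorithm achieves such a decomposition for trees. In all these models, every server can process every request. Server shutdown in content delivery networks is evaluated on traces in [8].

With arbitrary assignment restrictions, online machine activation contains set cover and has polylogarithmic bicriteria guarantees [10]. Time-varying packing and covering constraints can be followed fractionally, with violation $1+\varepsilon$ and ratio $O(\varepsilon^{-1}\log(d/\varepsilon))$, where $d$ is the sparsity of the covering constraints [11]. We know of no earlier ratio for our problem that is independent of the tree.

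We use several known ideas: speed augmentation [12], ski-rental policies [13], the online primal-dual method [14], and the simulation of continuous time within a step [15]. Our prices come from water-filling, as in [16], and their key property resembles the strictness of cost shares [17]. The randomized lower bound uses a product construction inspired by long codes [18]. Tight online lower bounds for vertex cover in graphs appear in [19, 20], and a shrinking family of candidate solutions is used for online set cover in [21].

## 3. Framework

We add time and an activation cost to the model of [1]. Table 2 lists the main symbols. For a vector $x$ and a set $U$, we write $x(U)=\sum_{v\in U}x_v$.

| Symbol | Meaning |
|---|---|
| $\mathcal C$, $\mathcal N$, $n$ | Clients, nodes, number of nodes |
| $r^t$ | Request vector in slot $t$ |
| $P$, $\psi$, $\beta$ | Idle power, dynamic power function, activation cost |
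| $H$, $E$ | Holding cost and dynamic energy of a schedule |
| $\sigma$, $p$ | $\sigma=1+\varepsilon$ and $p=1-1/\sigma$, so that $1/p=1+1/\varepsilon$ |

Table 2: Main symbols.

### 3.1. Replica placement

The leaves of a rooted tree form the set $\mathcal C$ of clients, and the other vertices form the set $\mathcal N$ of nodes. Time is divided into slots, and client $i$ issues $r_i^t\ge0$ divisible requests in slot $t$. A *configuration* consists of a set of active nodes and an assignment of all requests to active ancestors of their clients. The *load* $w_v$ is the number of requests assigned to $v$. A *schedule* chooses a configuration in each slot. We denote its active sets by $R^t$, with $R^0=\emptyset$.

### 3.2. Power consumption model

An active node with load $w$ consumes $P+\psi(w)$ per slot, where $P>0$ and $\psi(0)=0$. We consider two models.

- **Discrete speeds.** There are speeds $0\le s_1<\dots<s_K$, with $s_K>0$, and powers $0<\mathcal P_1\le\dots\le\mathcal P_K$. We have $P=\mathcal P_1$ and $\psi(w)=\mathcal P_k-\mathcal P_1$, where $s_k$ is the smallest speed that is at least $w$. Loads above $s_K$ are forbidden. The model of [1] is $\mathcal P_k=\mathcal P_{\text{static}}+s_k^3$.
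- **Continuous speeds.** All loads are allowed, and $\psi(w)=w^\alpha$ with $\alpha>1$.

Each activation costs $\beta>0$. For a load vector $w$, write $\psi(w)=\sum_v\psi(w_v)$. The cost of a schedule is $H+E$, where
$$H=\sum_t\bigl(P|R^t|+\beta|R^t\setminus R^{t-1}|\bigr),\qquad E=\sum_t\psi(w^t).$$

### 3.3. Optimization problems

A *platform* consists of a tree, a power model and a value of $\beta$. We consider only request sequences that admit a schedule, and OPT denotes the minimum cost.

An online algorithm knows the platform and chooses the configuration of slot $t$ after seeing $r^1,\dots,r^t$. It is *$\rho$-competitive* if its cost is at most $\rho\,\mathrm{OPT}$ plus a constant that depends only on the platform. For randomized algorithms we use the expected cost on a sequence fixed in advance. Our upper bounds need no additive constant.

An algorithm has *speed* $\sigma=1+\varepsilon$ if its servers process $\sigma$ times more requests for the same power. Its dynamic power at load $w$ is then $\psi(w/\sigma)$, while OPT keeps the original servers. Equivalently, both use the same servers, but OPT must provision for $1+\varepsilon$ times the requests.

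Finally, for $c\ge1$, let $\rho_\alpha(c)$ be the solution $\rho>c$ of
$$\rho\,(1-c/\rho)^\alpha=1.$$
It is unique because the left side increases from $0$ to $\infty$.

## 4. Lower bounds

All bounds in this section use a *star*: a root with $N$ children, called *outer nodes*, each of which has one client. We treat deterministic, randomized and offline algorithms in turn.

### 4.1. Deterministic algorithms

**Theorem 1.** *Let $\varepsilon>0$. A deterministic algorithm that is $\rho$-competitive on all stars satisfies:*

*(a) $\rho\ge2+2/\varepsilon$ at speed $1+\varepsilon$, for any given discrete power model, when $\beta$ is arbitrary;*

*(b) $\rho\ge3+2/\varepsilon$ at speed $1+\varepsilon$, when $K=2$, $\mathcal P_k=s_k^3$, and $s_1,s_2,\beta$ are arbitrary;*

*(c) $\rho\ge\rho_\alpha(2)$ at speed $1$ with continuous speeds, when $P$ and $\beta$ are arbitrary.*

The adversary sends requests only below nodes that the algorithm has left inactive. An offline schedule needs only a fraction $x$ of these nodes, and it can either keep them on or start them on demand.

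*Proof.* Fix $x\in(p,1)$ in cases (a) and (b), and let $x=2/\rho_\alpha(2)$ in case (c). Let $\eta<1-x$ be the inverse of an integer. Choose an integer $k\ge1/(1-x)$ so large that $m=k/\eta$ satisfies $m\,e^{-2\eta^2k}\le\eta$. In case (c), also require $k^{1-\alpha}\le\eta$. Set $N=m/\eta$ and $\beta=1/\eta$, and choose a demand $\Lambda$ as follows.

- In case (a), let $\Lambda=s_K/(1-x)$. Scale the powers so that $(N+1)\mathcal P_K\le\eta$, which is equivalent to changing $\beta$.
- In case (b), let $s_2=1$ and $\Lambda=s_1/(1-x)$, with $s_1>0$ so small that $\Lambda\le1$ and $(N+1)s_1^3\le\eta$.
- In case (c), let $\Lambda=1$ and $P=\eta/(N+1)$.

In every case $(N+1)P\le\eta$.

To *request* a set $Q$ of at least $k$ outer nodes means to spread $\Lambda$ requests evenly over their clients. If the algorithm activates no node of $Q$, its root has load $\Lambda$. Since $1/(1-x)>\sigma$ in cases (a) and (b), this is impossible in case (a), and it costs dynamic power at least $1-\eta$ in case (b). In case (c) it costs $1$.

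If an offline configuration contains the root and at least $x|Q|$ nodes of $Q$, it can keep the load of the root at most $(1-x)\Lambda$ and the other loads at most $\Lambda/k$. Its dynamic power is then at most $\mu+\eta$, where $\mu=0$ in cases (a) and (b), and $\mu=(1-x)^\alpha$ in case (c).

*The adversary.* Suppose that no burst is in progress. If fewer than $m$ outer nodes were inactive in the previous slot, the current slot is *quiet* and has no requests. Otherwise a *burst* starts, with a set $Q$ of $m$ such nodes. In each slot of the burst, the adversary requests $Q$ and then removes from $Q$ the nodes that the algorithm activated. The burst ends when $|Q|<k$.

Over a long horizon, let $z$ be the number of quiet slots and $b$ the number of completed bursts. Let $y$ be the number of burst slots in which no node of $Q$ is activated, and put
$$T=NPz+\beta mb+y.$$
There are at most $y+m(b+1)\le y+\eta T+m$ burst slots. In particular, $T$ tends to infinity with the horizon. The algorithm pays at least
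$$(N-m)Pz+\beta(m-k)b+(1-\eta)y=(1-\eta)T.$$

*Offline schedules.* Form a set $O$ by taking each outer node independently with probability $x+\eta$. Call a burst *bad* if $|O\cap Q|<x|Q|$ for one of the at most $m$ distinct sets $Q$ that it requests. By Hoeffding's inequality, each burst is bad with probability at most $\eta$.

We define two schedules. Both keep the root on, and both use all $m$ nodes of a bad burst for its duration. The first keeps $O$ on at all times. The second uses, for the duration of each burst, those of its $m$ nodes that belong to $O$. Their expected costs give, for large $T$,
$$\mathrm{OPT}\le xNPz+\mu y+O(\eta T),\qquad \mathrm{OPT}\le x\beta mb+\mu y+O(\eta T),\tag{1}$$
with absolute implied constants.

In case (a), adding these inequalities gives $2\,\mathrm{OPT}\le(x+O(\eta))T$. In case (c) we have $2\mu=x$, so the same bound holds. As $\eta\to0$, we obtain $\rho\ge2/x$.

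In case (b), using only the root also gives $\mathrm{OPT}\le y+O(\eta T)$. Adding $x$ times this inequality to those of (1) yields $(2+x)\mathrm{OPT}\le(x+O(\eta))T$, hence $\rho\ge1+2/x$.

Letting $x\to p$ in cases (a) and (b) completes the proof. □

### 4.2. Randomized algorithms

**Theorem 2.** *Fix $\varepsilon>0$ and any discrete power model. A randomized algorithm of speed $1+\varepsilon$ that is $\rho$-competitive on all stars, for all $\beta$, satisfies $\rho\ge\gamma(1+1/\varepsilon)$.*

*Proof.* By Yao's principle, it suffices to give a random input that is hard for every deterministic algorithm.

Fix integers $0<k<\ell$ with $k/\ell>p$, an integer $b\ge1$, and $\eta\in(0,1)$. Choose integers $J$ and $M$ such that
$$(1-1/\ell)^J+\ell/\sqrt M\le\eta.$$
The outer nodes are the vectors $\omega$ over $\mathbb Z_\ell$ with $M^{bJ}$ coordinates, so $N\ge1/\eta$. Let $\beta=LP$ for a large integer $L$.

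To *request* a tuple of $\ell$ outer nodes means to give $s_K/(\ell-k)$ requests to each of their clients for one slot. The total exceeds $\sigma s_K$, so the algorithm must have a node of the tuple active. Offline, the root and any $k$ nodes of the tuple suffice.

An *epoch* has $b$ rounds, and starts with all coordinates *alive*. A round consists of a gap without requests followed by a burst of $J$ stages. The length of the gap is geometric on $\{1,2,\dots\}$ with mean $L$. In a stage, we split the alive coordinates into $M$ equal blocks and keep alive only one uniformly random block $I$. We then request every tuple $(\omega^0,\dots,\omega^{\ell-1})$ such that
$$\omega^j_i=\omega^0_i+j\qquad\text{for all }i\in I\text{ and all }j.$$

*Offline cost.* Let $i$ be the last alive coordinate of the epoch. The set $\{\omega:\omega_i\in\{0,\dots,k-1\}\}$ has size $kN/\ell$ and contains $k$ nodes of every tuple of the epoch. Use these nodes and the root. In each gap, choose the cheaper of staying on and restarting, at an expected cost per node of $\beta(1-(1-1/L)^L)$. The cost during bursts does not depend on $L$. As $L\to\infty$, the expected cost of an epoch is therefore at most
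$$\beta\,(kN/\ell+1)\,\bigl(1+b/\gamma+o(1)\bigr).\tag{2}$$

*Online cost.* At the start of a stage, let $\xi$ be the indicator of the outer nodes that have not been active in any slot of the current burst. Let $\mu=\mathbb E_\omega\xi$, with $\omega$ uniform. For each of the $M$ blocks $I$, put
$$\phi_I=\mathbb E_\omega[\xi\mid\omega_I]-\mu.$$
These functions have mean zero and depend on disjoint coordinates, so they are orthogonal. Also $\mathbb E_\omega[\xi\phi_I]=\mathbb E_\omega\phi_I^2$. Bessel's inequality gives $\sum_I\mathbb E_\omega\phi_I^2\le1$. Hence the average of $\mathbb E_\omega|\phi_I|$ over the blocks is at most $1/\sqrt M$.

Once $I$ is chosen, partition $\mathbb Z_\ell^I$ into orbits of size $\ell$ under addition of the all-ones vector. Each orbit has an element $y$ such that, by the end of the stage, every $\omega$ with $\omega_I=y$ has been active during the burst. Otherwise, some requested tuple would have had no active node. These elements form a fraction $1/\ell$ of $\mathbb Z_\ell^I$, so $\mu$ decreases by at least $\mu/\ell-\mathbb E_\omega|\phi_I|$.

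The expected new value of $\mu$ is thus at most $(1-1/\ell)\mu+1/\sqrt M$. After $J$ stages it is at most $\eta$. In expectation, at least $(1-\eta)N$ outer nodes are active at some time in the burst.

Each of these nodes is either activated during the burst, at cost $\beta$, or active in the last slot of the gap. Given the past, each slot of the gap is the last with probability $1/L$. The expected idle cost of the gap is therefore $LP=\beta$ times the expected number of nodes active in its last slot. So an epoch costs at least $b\beta(1-\eta)N$ in expectation.

Repeating independent epochs eliminates the additive constant. We compare with (2) and let $L\to\infty$, then $b\to\infty$, $\eta\to0$ and $k/\ell\to p$. This gives $\rho\ge\gamma/p$. □

An algorithm of speed $1$ can be run at any speed $1+\varepsilon$ for no greater cost. Hence, with discrete speeds and no augmentation, no constant ratio holds on all platforms, even with randomization.

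### 4.3. Offline algorithms

For polynomial-time algorithms, a factor of order $1/\varepsilon$ remains even when the future is known.

**Proposition 1.** *Fix $0<\varepsilon<1/2$ and $\rho<\lceil1/\varepsilon\rceil-1$. With discrete speeds, it is NP-hard to compute a schedule of speed $1+\varepsilon$ and cost at most $\rho\,\mathrm{OPT}$.*

*Proof.* Let $\ell=\lceil1/\varepsilon\rceil\ge3$. Vertex cover in $\ell$-uniform hypergraphs is NP-hard to approximate within any constant below $\ell-1$ [18]. Take the vertices as outer nodes. Create one slot per hyperedge, in which each client of the hyperedge issues $s_K/(\ell-1)$ requests. Choose $\beta$ larger than the cost of running all nodes at top speed in all slots.

If the smallest cover has size $C$, then $\mathrm{OPT}\le\beta(C+2)$. Since $\sigma(\ell-1)<\ell$, the outer nodes used by a schedule of speed $\sigma$ form a cover. A schedule of cost at most $\rho\,\mathrm{OPT}$ thus gives a cover of size at most $\rho(C+2)$. Instances with bounded $C$ are solved by enumeration, and the result follows. □

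## 5. Online algorithms

We first reduce the online problem to an inequality about a single request vector. We then prove that inequality for each power model.

### 5.1. General principles

A set of nodes is *rooted* if it contains all ancestors of its members. The empty set is rooted. The *frontier* $\partial S$ of a rooted set $S$ consists of the nodes outside $S$ whose parent is in $S$, and $\partial\emptyset$ consists of the root.

**Lemma 1.** *Some optimal schedule has a rooted active set in every slot.*

*Proof.* Take an optimal schedule, a node $u$ and a child $v$ of $u$. In every slot where $v$ is active and $u$ is not, move the server and its requests from $v$ to $u$. The power consumed does not change.

Let $n_t$ be the number of active nodes in $\{u,v\}$ in slot $t$. The new schedule activates exactly $\max(0,n_t-n_{t-1})$ of these two nodes in slot $t$, and the old one activated at least as many. The new schedule is thus optimal. Each nontrivial operation decreases the total depth of the active nodes over all slots, so the process terminates. □

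Next consider a single node that must be active in slots $t_1<\dots<t_m$, each revealed when it arrives. With hindsight, its minimum holding cost is
$$\beta+P+\sum_{j<m}\min\bigl(\beta+P,\ P(t_{j+1}-t_j)\bigr).\tag{3}$$
A *$c$-policy* keeps the node active in these slots at an expected cost of at most $c$ times (3), and pays nothing if $m=0$. The following lemma is classical [13].

**Lemma 2.** *There are a deterministic online $2$-policy, a randomized online $\gamma$-policy and an offline $1$-policy.*

*Proof.* The offline claim is immediate. Online, after each required slot, stay on for at most $\lfloor X\beta/P\rfloor$ idle slots. An idle period of length $y\beta/P$ then costs $\beta y$ if $y\le X$, and at most $\beta(1+X)$ otherwise, including the restart. Its optimal cost is $\beta\min(y,1)$. The first activation and the final idle period together cost at most $\beta(1+X)$, against $\beta$.

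Taking $X=1$ gives $c=2$. If $X$ has density $e^x/(e-1)$ on $[0,1]$, then for $y\le1$,
$$\frac1{e-1}\left(\int_0^y(1+x)e^x\,dx+y\int_y^1e^x\,dx\right)=\gamma y,$$
and $\mathbb E(1+X)=\gamma$. This gives $c=\gamma$. □

It remains to decide which nodes are required in each slot. In what follows, $(O,o)$ denotes a configuration of the offline servers with rooted active set $O$ and load vector $o$.

**Definition 1.** Let $A,B\ge1$. An *$(A,B)$-rule* receives a feasible request vector $r\ne0$ and a rooted set $S$. It returns a vector $a\ge0$ supported on $\partial S$. If the online servers of $S$ can serve $r$, it also returns an assignment of $r$ to $S$, of dynamic power $F$. For every $(O,o)$ that serves $r$, we require
$$F+a(\mathcal N)\le A\,a(O)+B\,\psi(o)\qquad\text{if }S\text{ can serve }r,\tag{4}$$
$$0<a(\mathcal N)\le A\,a(O)\qquad\text{otherwise.}\tag{5}$$

For $S=\emptyset$ we always take $a_{\text{root}}=1$. This satisfies (5) because $O$ contains the root.

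The algorithm keeps a *level* $h_v$ at each node, initially $0$. The rule says how fast to raise the levels, and a node becomes required when its level reaches $\beta+P$.

```
Algorithm 1: slot t, given a rule and a c-policy

 1  S ← ∅;  θ ← 0
 2  if r^t ≠ 0 then
 3      while θ < 1 do
 4          call the rule on (r^t, S), and let a be its vector
 5          δ ← min { c(β + P − h_v)/a_v : a_v > 0 }     (∞ if a = 0)
 6          if S can serve r^t then  δ ← min(δ, 1 − θ);  θ ← θ + δ
 7          h ← h + (δ/c)·a
 8          add to S every v with a_v > 0 and h_v = β + P
 9      use the cheapest assignment returned during this slot
10  declare the nodes of S required; every node applies its c-policy
11  h_v ← max(0, h_v − P) for every node v
```

Every iteration except possibly the last adds a node to $S$, so there are at most $n+1$ iterations per slot. The set $S$ stays rooted, and the chosen assignment uses only required nodes. The levels and the required sets do not depend on the random choices of the policies.

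**Theorem 3.** *With an $(A,B)$-rule and a $c$-policy, Algorithm 1 has expected cost at most $\max(cA,B)\,\mathrm{OPT}$.*

*Proof.* Let $(O^t,o^t)$ be the optimal schedule of Lemma 1, with cost $H^*+E^*$. Let $g_v^t$ be the total increase of $h_v$ in slot $t$.

In a slot with requests, multiply (4) or (5) by the value $\delta$ of the iteration, and sum over the iterations. The weights of the iterations that use (4) sum to $1$, so the cheapest assignment costs at most the weighted sum of the values $F$. Summing over the slots gives
$$E+c\sum_tg^t(\mathcal N)\le cA\sum_tg^t(O^t)+B\,E^*.\tag{6}$$

We next bound the holding cost of the algorithm. When a node is first required, its level has risen by at least $\beta+P$. Between two consecutive required slots $t_j<t_{j+1}$, the level starts and ends at $\beta+P$. If it reaches $0$ in between, it rises by at least $\beta+P$. Otherwise it rises by exactly $P(t_{j+1}-t_j)$. Thus $\sum_tg_v^t$ is at least (3), and
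$$\mathbb E[H]\le c\sum_tg^t(\mathcal N).$$

Finally, consider a maximal interval of $\ell$ slots in which $v\in O^t$. The optimal schedule pays $\beta+P\ell$ for it. The level stays in $[0,\beta+P]$ and loses at most $P(\ell-1)$ before the loop of the last slot ends. Its total increase in the interval is therefore at most $\beta+P\ell$. Hence $\sum_tg^t(O^t)\le H^*$.

With (6), we obtain $E+\mathbb E[H]\le cA\,H^*+B\,E^*$. □

### 5.2. Pricing the requests

Fix $r$ and a nonempty rooted set $S$. For $v\in S$, let $d_v$ be the number of requests from clients whose lowest ancestor in $S$ is $v$. We call them the requests *of* $v$. Within $S$, they can be served exactly by $v$ and its ancestors. For $u\in\partial S$, let $D_u$ be the number of requests in the subtree of $u$.

Given $(O,o)$, let $f_v$ be the sum of $D_u$ over the children $u$ of $v$ that lie in $\partial S\cap O$. Then
$$d(U)-f(U)\le o(U)\qquad\text{for every rooted }U\subseteq S.\tag{7}$$
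Indeed, take a client counted in $d(U)$ but not in $f(U)$. Its ancestors outside $S$, if any, lie in the subtree of a frontier node that is not in $O$. They are inactive because $O$ is rooted. Its other ancestors all belong to $U$.

Given *prices* $\pi_v\ge0$ for $v\in S$, define $a^\pi_u=\pi_{\text{parent}(u)}D_u$ for $u\in\partial S$. Then
$$a^\pi(\mathcal N)\le\sum_{v\in S}\pi_vd_v,\qquad a^\pi(O)=\sum_{v\in S}\pi_vf_v.\tag{8}$$
Each of our rules returns a multiple of such a vector.

### 5.3. Continuous speeds

**Theorem 4.** *With continuous speeds and no augmentation, there is a rule for which Algorithm 1, with a $c$-policy, has expected cost at most $\rho_\alpha(c)\,\mathrm{OPT}$ on every platform.*

*Proof.* Every nonempty rooted set $S$ can serve $r$. Take an assignment to $S$ that minimizes $\sum_vw_v^3$. It can be computed in time quadratic in the size of the tree [1, Proposition 1].

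No node has a larger load than its parent, since moving a few requests up would then decrease the sum. The requests of $v$ are served only by nodes of load $w_v$, since otherwise moving a few of them down to $v$ would decrease the sum. We use only these two properties.

Let $F=\sum_vw_v^\alpha$ and $\pi_v=\alpha w_v^{\alpha-1}$. By the second property,
$$\Pi:=\sum_v\pi_vd_v=\sum_v\pi_vw_v.$$
By the first, $\pi$ is a nonnegative combination of indicators of rooted sets. So (7) and (8) give $\sum_{v\in S}\pi_vo_v\ge\Pi-a^\pi(O)$.

For any $\lambda>1$, convexity gives $(\lambda o_v)^\alpha\ge w_v^\alpha+\pi_v(\lambda o_v-w_v)$. Summing over $S$, we get
$$\lambda^\alpha\psi(o)\ge F+(\lambda-1)\Pi-\lambda\,a^\pi(O).$$
By (8), the vector $a=(\lambda-1)a^\pi$ satisfies (4) with $A=\lambda/(\lambda-1)$ and $B=\lambda^\alpha$.

For $\rho=\rho_\alpha(c)$ and $\lambda=(1-c/\rho)^{-1}$, we have $cA=B=\rho$. Theorem 3 concludes the proof. □

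With $c=2$, this matches Theorem 1(c). In particular $\rho_2(2)=4$ and $\rho_3(2)=4.8751\ldots$, while the randomized policy gives $\rho_3(\gamma)<4.18$.

### 5.4. Discrete speeds

The online servers now have speed $\sigma=1+\varepsilon$.

**Theorem 5.** *With discrete speeds and speed $1+\varepsilon$, $\varepsilon>0$, there is a rule for which Algorithm 1, with a $c$-policy, has expected cost at most*
$$\bigl(1+c\,(1+1/\varepsilon)\bigr)\,\mathrm{OPT}$$
*on every platform. For $K=1$, the factor is $c\,(1+1/\varepsilon)$.*

*For fixed $K$, each slot takes a polynomial number of arithmetic operations. For arbitrary $K$ and any $\eta>0$, a factor larger by $\eta$ is achieved with a number of operations polynomial in the size of the tree, $K$ and $1/\eta$.*

We need two lemmas. The first locates the overloaded part of a tree.

**Lemma 3.** *Let $V\subseteq S$ be rooted, with capacities $\kappa_v\ge0$. There is a rooted set $U\subseteq V$ such that:*

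1. *the nodes of $V\setminus U$ can together serve all their requests within their capacities;*
2. *either $U=\emptyset$ or $d(U)>\kappa(U)$.*

*Proof.* Process $V$ from the bottom up, letting each node serve as much as it can. The number of requests that $v$ passes up is
$$x_v=\max\Bigl(0,\ d_v-\kappa_v+\sum_{u\in V\text{ child of }v}x_u\Bigr).$$
Let $U$ consist of the nodes $v$ such that $x$ is positive at $v$ and at all its ancestors. The top node of each component of $V\setminus U$ passes nothing up, which proves the first claim. If $U\neq\emptyset$, summing the recurrence over $U$ gives $d(U)-\kappa(U)=x_{\text{root}}>0$. □

The second lemma replaces the convexity argument of Section 5.3. It distributes the optimal power of $S$ over the requests. An offline configuration can consume less than $S$ only if its active frontier nodes lie above a corresponding share of the total price.

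**Lemma 4.** *Suppose that $S$ can serve $r$, and let $G$ be the minimum dynamic power with which it can do so. There are prices $\pi\ge0$ such that $\sum_v\pi_vd_v=G$ and, for every $(O,o)$ that serves $r$,*
$$G\le\psi(o)+\frac1p\sum_{v\in S}\pi_vf_v.\tag{9}$$

*Proof.* Let $S_v$ consist of $v$ and its descendants in $S$. Let $G_v\in[0,\infty]$ be the minimum dynamic power with which the online servers of $S_v$ can serve the requests of $S_v$. Thus $G_{\text{root}}=G$. Write $q_v=\pi_vd_v$, and call $v$ *tight* if $q(S_v)=G_v$.

*Construction of the prices.* Start with all prices zero and all nodes unfrozen. Raise the prices of the unfrozen nodes at a common rate. Whenever an unfrozen node $v$ is tight, freeze all of $S_v$.

The unfrozen set $W$ stays rooted, and every frozen node whose parent is in $W$ is tight. While $W\neq\emptyset$, another freezing event must occur. If $d(W)>0$, this is because $q(S)$ grows linearly and $G$ is finite. If $d(W)=0$, the optimal solutions of the maximal frozen subtrees together serve all requests. Then $G\le q(S)$, so the root is already tight.

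At the end, the prices have three properties:

- (i) $q(S_v)\le G_v$ for all $v$, and $q(S)=G$;
- (ii) no node has a higher price than its parent;
- (iii) a node with a lower price than its parent is tight.

Property (iii) holds because such a node was frozen before its parent.

*A partition of $S$.* Fix $(O,o)$. Let $\theta_1<\dots<\theta_m$ be the distinct positive prices, and let $\theta_0=0$. By (ii), the sets $V_j=\{v:\pi_v\ge\theta_j\}$ are rooted, and $V_1\supseteq\dots\supseteq V_m$. Apply Lemma 3 to $V_j$ with capacities $\sigma o_v$, and call the resulting set $U_j$. Put
$$Z_j=V_j\setminus U_j,\qquad X=\bigcup_jZ_j.$$
We bound $q(S\setminus X)$ and $q(X)$ separately.

*Nodes outside $X$.* We have $o(U_j)\le d(U_j)/\sigma$ and $V_j\setminus X\subseteq U_j$. By (7),
$$f(V_j)\ge f(U_j)\ge d(U_j)-o(U_j)\ge p\,d(U_j)\ge p\,d(V_j\setminus X).$$
Multiplying by $\theta_j-\theta_{j-1}$ and summing over $j$ gives
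$$q(S\setminus X)\le\frac1p\sum_v\pi_vf_v.\tag{10}$$

*Nodes inside $X$.* Each $Z_j$ has an assignment of its own requests within the capacities $\sigma o_v$. We combine these assignments without using any capacity twice. For $u\in X$, let $j(u)$ be the smallest $j$ with $u\in Z_j$. Serve the requests of $u$ as in the assignment of $Z_{j(u)}$.

Suppose that some of them go to an ancestor $v\in Z_{j(u)}$. We claim that $j(v)=j(u)$. Otherwise $v\in Z_i$ for some $i<j(u)$. Then $u\in V_{j(u)}\subseteq V_i$, and $u\notin U_i$ because $U_i$ is rooted and omits $v$. Hence $u\in Z_i$, which contradicts the choice of $j(u)$.

Each node $v$ therefore receives requests from only one of the assignments, and its load is at most $\sigma o_v$. Moreover, the path from $u$ to $v$ lies in $Z_{j(u)}$, because $V_{j(u)}$ and $U_{j(u)}$ are rooted. So every connected component $Y$ of $X$ serves its own requests, with online dynamic power at most $\sum_{v\in Y}\psi(o_v)$.

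Let $y$ be the top node of $Y$, and let $C$ be the set of nodes of $S\setminus Y$ whose parent is in $Y$. Take $u\in C$, with its parent in $Z_j$. Then $u\notin U_j$ because $U_j$ is rooted, and $u\notin Z_j$ because $u\notin X$. Thus $u\notin V_j$, and $u$ is tight by (iii).

The set $S_y$ is the disjoint union of $Y$ and the sets $S_u$ for $u\in C$. Serving these parts separately gives
$$q(S_y)\le G_y\le\sum_{v\in Y}\psi(o_v)+\sum_{u\in C}G_u=\sum_{v\in Y}\psi(o_v)+\sum_{u\in C}q(S_u).$$
Hence $q(Y)\le\sum_{v\in Y}\psi(o_v)$. Summing over the components gives $q(X)\le\psi(o)$. Together with (10) and $q(S)=G$, this proves (9). □

*Proof of Theorem 5.* Suppose first that $S$ cannot serve $r$. Apply Lemma 3 to $S$ with capacities $\sigma s_K$. The resulting set $U$ is nonempty, so $d(U)>\sigma s_K|U|\ge\sigma\,o(U)$. By (7), $f(U)\ge p\,d(U)>0$. Let $\pi$ be the indicator of $U$. By (8), the vector $a=a^\pi$ satisfies (5) for every $A\ge1/p$.

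Suppose now that $S$ can serve $r$. Return an optimal assignment and $a=(c/p)\,a^\pi$, with the prices of Lemma 4. For $\rho=1+c/p$, (8) and (9) give
$$F+a(\mathcal N)\le\rho\,G\le\rho\,\psi(o)+\frac\rho c\,a(O).\tag{11}$$
Since $\rho/c\ge1/p$, this is a $(\rho/c,\rho)$-rule, and Theorem 3 gives the factor $\rho$.

If $K=1$, then $F=0$ and we may return $a=0$ whenever $S$ can serve $r$. This is a $(1/p,1)$-rule, which gives the factor $c/p$.

*Running time.* Once the values $G_v$ are known, the prices are found in at most $n$ freezing events. To compute the $G_v$, use a dynamic program. For each node $v$ and each total dynamic power, store the smallest number of requests that $S_v$ leaves unserved with speeds of that total power. Merge the children one at a time, then try the $K$ speeds at $v$. If there are $\Gamma$ possible totals, this takes $O(n\Gamma(\Gamma+K))$ operations, and $\Gamma\le(n+1)^K$.

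For arbitrary $K$, we may assume that $1/\eta$ is an integer. Let $k$ be the smallest index such that $S$ can serve $r$ with all capacities equal to $\sigma s_k$, and let $\Delta=\mathcal P_k-\mathcal P_1$. If $\Delta=0$, return such an assignment and $a=0$.

Otherwise, define $\tilde\psi\le\psi$ by rounding each value of $\psi$ down to a multiple of $\eta\Delta/n$ and capping it at $2n\Delta$. For $\tilde\psi$ we have $\Gamma\le2n^3/\eta+1$, and the optimum $\tilde G$ satisfies $\Delta\le\tilde G\le n\Delta$. An optimal assignment for $\tilde\psi$ thus uses no capped value, and its true dynamic power is
$$F\le\tilde G+\eta\Delta\le(1+\eta)\tilde G.$$
Apply Lemma 4 to $\tilde\psi$. Then (11) holds with $\tilde G$ in place of $G$ and $\rho=1+\eta+c/p$. □

With $c=2$, Theorem 5 matches Theorem 1(b), and for $K=1$ it matches Theorem 1(a). For each fixed discrete power model, it is within an additive $1$ of the optimal worst-case ratio, both for deterministic algorithms ($c=2$) and for randomized ones ($c=\gamma$). With $c=1$, it gives an offline factor $2+1/\varepsilon+\eta$ at speed $1+\varepsilon$, within an additive constant of the bound of Proposition 1.

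## 6. Conclusion

Identical servers in a tree can be managed online within a factor of the optimum that does not depend on the tree. In the worst case over platforms, the optimal deterministic factor is $3+2/\varepsilon$ for discrete speeds at speed $1+\varepsilon$, and $\rho_\alpha(2)$ for unbounded continuous speeds without augmentation. Stars already force both bounds, so depth adds nothing to the worst case.

Two gaps remain for randomized algorithms: an additive $1$ with several discrete speeds, and the optimal ratio with continuous speeds. The analysis relies on the freedom to move any server to its parent, so it does not cover distance constraints, link bandwidths or heterogeneous servers. Finally, the lower bounds use large adversarial instances, and we have not measured the algorithm on real traces.
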